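# How Small Can the Teachers Be? Answering Classification Queries by Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to answer classification queries privately is to train $n$ "teachers" on disjoint sub-samples of $k$ examples and release a noisy vote. Existing analyses make each teacher accurate on its own, which takes $k\approx d/\alpha$ examples for error $\alpha$ and VC-dimension $d$. We ask how small $k$ can be if only the vote has to be accurate.

For $d\ge3$ and $n$ at least of order $\log^2k$, we show that the optimal worst-case error of voting in the realizable setting is
$$\Theta\left(\frac{d^2}{k\,\min\{k,\ d+\log n\}}\right).$$
Voting can therefore square the optimal error $d/k$ of a single teacher, and no number of teachers can do better. Equivalently, the optimal teacher size is $\Theta(d/\sqrt\alpha)$. In the agnostic setting, teachers of size $\tilde O(d/\sqrt\alpha)$ suffice, with no blow-up in the approximation error, while size $\Omega(d/\alpha^2)$ is necessary if $n\le2^{d/4}$.

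## 1 Introduction

We study the sub-sample-and-aggregate method [NRS07] for answering classification queries under differential privacy. A private i.i.d. sample is split into $n$ sub-samples of size $k$. A base learner is run on each one, and the resulting teachers vote on every query.

For a class of VC-dimension $d$, Bassily, Thakkar and Thakurta [BTT18] use teachers of size $\approx d/\alpha$ in the realizable setting and $\approx d/\alpha^2$ in the agnostic setting. Nandi and Bassily [NB20] reduce the agnostic teacher size to $\approx d/\alpha$ and remove a constant blow-up in the approximation error. To do so, they first pool the data and relabel it with a single hypothesis.

These sizes are chosen so that every teacher is a good learner, although only the outcome of the vote is released. When the sub-samples belong to different parties, $k$ is fixed and only $n$ can be increased. We therefore ask: *if the base learner may be designed freely, what error can a vote of $n$ teachers of size $k$ attain?*

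The usual PAC lower bound does not answer this. On a domain of $d$ shattered points, a teacher holding a single example $(x,y)$ can vote $y$ at $x$ and toss a coin elsewhere. The error of the majority then tends to zero as $n$ grows.

### Main results

Let
$$\mathsf a(d,k,n)\triangleq\frac{d^2}{k\,\min\{k,\ d+\ln n\}}.$$

- **Upper bound (Theorem 3.2).** Every class has a base learner whose majority vote has error $O(\mathsf a(d,k,n))$ in the realizable setting, provided $n=\Omega(\log^2k)$. The vote can be made differentially private.
- **Matching lower bound (Theorem 4.1).** For every $d\ge3$ there is one class on which every base learner and every monotone voting rule have error $\Omega(\mathsf a(d,k,n))$. For $d=3$ it is the class of halfplanes. The bound allows shared randomness and does not assume privacy.
- **The agnostic setting (Theorems 5.1 and 5.3).** Teachers of size $O(d\log^2(1/\alpha)/\sqrt\alpha)$ achieve excess error $\alpha$, given shared randomness and an estimate of the approximation error. One private poll supplies that estimate. With at most $2^{d/4}$ teachers, size $\Omega(d/\alpha^2)$ is necessary. In that range, no choice of base learner can replace the relabeling step of [NB20].

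For $d\ge16$ and small $\alpha$, the optimal teacher sizes are as follows.

| | at most $2^{d/4}$ teachers | any number of teachers |
|---|---|---|
| realizable | $\Theta(d/\alpha)$ | $\Theta(d/\sqrt\alpha)$ |
| agnostic | $\Theta(d/\alpha^2)$ | $\tilde\Theta(d/\sqrt\alpha)$ |

The upper bounds in the first column are those of ordinary PAC learning. The second column uses exponentially many teachers, which the lower bound shows to be unavoidable. Our results concern the size of a teacher, and do not reduce the total sample size $nk$.

**Techniques:** A teacher who sometimes negates its classifier in effect casts a signed weight. We use signed weights to simulate exactly a search that finds an event of probability $t$ with $O(1/\sqrt t)$ examples. We then give a recursive learner that needs few such searches.

For the lower bound, we choose a distribution that nearly maximizes the average *logarithm* of the squared mean vote. We mix in mass $t$ of a new cluster, whose labels can be inferred only from $\Omega(d)$ of its examples. Near-maximality limits the number of zeros of the mean vote, viewed as a polynomial in $t$. As a result, the terms that carry the label are too small to change its sign when $t\ll d^2/k^2$.

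### Related work

Voting among teachers was used for private prediction in [PAE+17, BTT18, DF18, NB20]. Later work improves the total sample size [DF20, LWY25] or its dependence on the number of queries [Yan26]. Suitable majorities of consistent classifiers have error $O(d/k)$ [Han16, Lar23, AHLZ24]. We know of no earlier determination of the best error attainable by voting with an arbitrary base learner.

The closest lower bound is due to Feldman and Ghazi [FG17]. They use hyperplanes over a large finite field to separate $k$-wise from $(k+1)$-wise statistical queries. Their obstruction disappears once $k$ exceeds the VC-dimension, whereas ours persists for all $k$. We borrow the idea of hiding a concept through limited independence over a finite field.

The rate $d/\sqrt\alpha$ appears, up to a factor $\log^9(1/\alpha)$, in the quantum learner of Salmon, Strelchuk and Gur [SSG24], which finds counterexamples by Grover search. Our probes are classical signed-weight versions of their imperfect equivalence queries. Their lower bound uses a shattered set, so it does not transfer to voting.

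**Other related works:** Training later classifiers on the mistakes of earlier ones goes back to Schapire [Sch90], and our recursion is in the spirit of [Han16]. Signed polynomial estimators are familiar from unseen-species estimation [OSW16, WY19]. Our potential argument is related to Beigel's lower bound for decision lists [Bei94]. Section 5 uses boosting [FS97] and the standard orthogonality argument for parities [Kea98].

## 2 Preliminaries

**Notation:** Examples lie in $U=\mathcal X\times\{\pm1\}$. The class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ has VC-dimension at most $d$, where $d\ge1$. For a distribution $\mathcal D$ on $U$, we write $\mathcal D_{\mathcal X}$ for its marginal and $\mathcal D[\varphi]$ for the mean of a function $\varphi$. We make the usual measurability assumptions.

**Error:** We write $\mathsf{err}(h;\mathcal D)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$. The approximation error is $\gamma=\min_{h\in\mathcal H}\mathsf{err}(h;\mathcal D)$, and $\mathcal D$ is *realizable* if $\gamma=0$.

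**Privacy:** An algorithm is $\epsilon$-differentially private if replacing one example changes the probability of every set of outputs by a factor of at most $e^\epsilon$. Our algorithms satisfy this even when a whole sub-sample is replaced. We assume $\epsilon\le1$.

**Definition 2.1 (Voting scheme).** An $(n,k)$-voting scheme consists of a randomized base learner $\mathcal B$, a shared random string $\omega$ independent of the data, and a nondecreasing function $\phi:\mathbb Z\to[0,1]$. Each teacher $i\in[n]$ draws its own $S_i\sim\mathcal D^k$ and computes a classifier $h_i=\mathcal B(S_i,\omega)$, not necessarily in $\mathcal H$. A query $x$ is answered $+1$ with probability $\phi(\sum_ih_i(x))$, and $-1$ otherwise.

The *error* of the scheme is the probability that its answer to a fresh $(x,y)\sim\mathcal D$ differs from $y$. Its *mean vote* is $Q_{\mathcal D}(x,\omega)=\mathbb E[h_1(x)\mid\omega]$.

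The error equals the expected fraction of mistakes on any number of i.i.d. queries. The definition covers majority, noisy majority and soft majority. It also covers a single answer of the stability test in [BTT18], where an unstable query receives a random label.

### 2.1 Standard tools

**Lemma 2.2 ([BEHW89]).** For every $\kappa>0$ there is a constant $C_\kappa$ with the following property. Given at least $C_\kappa d$ i.i.d. examples from a realizable distribution, with probability at least $1-\kappa$ every $h\in\mathcal H$ consistent with them has error at most $\kappa$.

For $m$ queries, *noisy majority* answers with the sign of $\sum_ih_i(x)+\mathsf{Lap}(2m/\epsilon)$.

**Lemma 2.3.** Noisy majority is $\epsilon$-differentially private for any $m$ queries. Given $(x,y,\omega)$ with $yQ_{\mathcal D}(x,\omega)\ge\tau>0$, it errs with probability at most $e^{-n\tau^2/8}+e^{-\epsilon n\tau/(4m)}$. For plain majority the first term suffices.

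*Proof.* The tally has sensitivity 2, so privacy follows from the Laplace mechanism and composition. A mistake requires either $y\sum_ih_i(x)\le n\tau/2$ or noise of magnitude at least $n\tau/2$. Apply Hoeffding's inequality and the Laplace tail bound. ∎

## 3 Voting with Small Teachers in the Realizable Setting

### Overview

We design an ideal learner that can search cheaply for rare examples. Each teacher simulates this learner with a signed weight and encodes the weight in the sign of its classifier. The mean vote is then a positive multiple of the ideal learner's mean prediction.

### 3.1 From rare examples to signed weights: A generic simulation

For $\varphi:U\to[0,1]$, let $\mathcal D_\varphi$ be the distribution with density $\varphi/\mathcal D[\varphi]$ relative to $\mathcal D$. A *$t$-probe* takes $\varphi$ as input. With some probability it returns an example drawn from $\mathcal D_\varphi$, and otherwise it returns $\bot$. This probability must be at least $1/2$ whenever $\mathcal D[\varphi]\ge t$. Rejection sampling implements a $t$-probe with $\lceil1/t\rceil$ examples.

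A procedure returning a real weight $W$ and an output $o$ *simulates* a procedure with output $O$ if $\mathbb E[WF(o)]=\mathbb E[F(O)]$ for every bounded $F$.

Simulations compose. If an algorithm makes a fixed number of adaptive calls, we may simulate each call on fresh examples and multiply the weights. Conditioning on the history and working backwards from the last call shows that this simulates the whole algorithm.

**Lemma 3.1.** For integers $b,r\ge1$, a $1/(br^2)$-probe can be simulated with $2br$ examples and $|W|\le64^r$.

*Proof.* Split the examples into two groups, each with $r$ blocks of size $b$. Accept each example $z$ with probability $\varphi(z)$. A block contains an accepted example with probability $u=1-(1-\mathcal D[\varphi])^b$. Let $I_1,I_2$ count such blocks in the two groups, and put
$$\xi(i)=\frac{(-1)^i\binom{2r+1}{2i+1}}{(2r+1)\binom ri},\qquad \Xi=\xi(I_1)\xi(I_2).$$
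Then $|\Xi|\le16^r$, and $\Xi=1$ if nothing is accepted. Writing $u=\sin^2\vartheta$, de Moivre's formula gives
$$\mathbb E\,\xi(I_1)=\frac1{2r+1}\sum_{i=0}^r(-1)^i\binom{2r+1}{2i+1}u^i(1-u)^{r-i}=\frac{\sin((2r+1)\vartheta)}{(2r+1)\sin\vartheta},$$
with value 1 at $u=0$. Hence $\mathbb E\,\Xi\in[0,1]$. If $\mathcal D[\varphi]\ge1/(br^2)$, then $u\ge1/(2r^2)$, and so $\mathbb E\,\Xi\le1/2$.

Let $Z$ be the first accepted example, or $\bot$ if there is none. Toss a fair coin and return either $(2\Xi,\bot)$ or $(2(1-\Xi),Z)$. The second weight vanishes if nothing is accepted. Given any other pattern of acceptances, $Z$ has law $\mathcal D_\varphi$. We have thus simulated a probe that succeeds with probability $1-\mathbb E\,\Xi$. ∎

### 3.2 The base learner

For a list $G$ of hypotheses, let $f_G(x,y)$ be the fraction of its members that err on $(x,y)$. Set $\varphi_G=(f_G-\frac14)_+^6$, and let $c_0$ be a large absolute constant.

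> **Algorithm 1: $\mathsf{Learn}_j(T)$, for a set $T$ of examples**
> 1. If $j=0$, return a list containing one $h\in\mathcal H$ consistent with $T$.
> 2. Let $G_1\leftarrow\mathsf{Learn}_{j-1}(T)$.
> 3. Call a $16^{-j}$-probe $c_0d$ times on $\varphi_{G_1}$. Let $T'$ be the examples returned.
> 4. Let $G_2\leftarrow\mathsf{Learn}_{j-1}(T\cup T')$.
> 5. Return the concatenation of $G_1$ and $G_2$.

> **Algorithm 2: Base learner with integer parameters $J_0,J_1\ge0$**
> 1. Run $\mathsf{Learn}_{J_0+J_1}(\emptyset)$. At levels $j\le J_0$, probe by rejection sampling. At levels $j>J_0$, use Lemma 3.1 with $b=16^{J_0}$ and $r=4^{j-J_0}$.
> 2. Let $g$ be the majority of the resulting list. Let $W$ be the product of the weights, and $M$ the product of their bounds $64^r$.
> 3. Output $g$ with probability $(1+W/M)/2$, and $-g$ otherwise.

**Theorem 3.2.** Let $k\ge d$ and $n\ge(64\ln k)^2$. There is a base learner, using at most $k$ examples and no shared randomness, whose majority vote has error $O(\mathsf a(d,k,n))$ on every realizable distribution. If $n\ge(64m\ln k/\epsilon)^2$, the same holds for noisy majority.

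The proof rests on the following guarantee for the ideal learner.

**Lemma 3.3.** Suppose $h^*\in\mathcal H$ has error zero on $\mathcal D$ and is consistent with $T$. Then $G=\mathsf{Learn}_j(T)$ consists of $2^j$ hypotheses consistent with $T$, and $\mathbb E\,\mathcal D[\varphi_G]\le\varepsilon_j\triangleq10^6\cdot16^{-j}$.

*Proof.* The first assertion is immediate. We prove the second by induction, the case $j=0$ being trivial. Put $a_i=(f_{G_i}-\frac14)_+$. Since $f_G$ is the average of $f_{G_1}$ and $f_{G_2}$,
$$64\,\varphi_G\le(a_1+a_2)^6\le a_1^6+2a_2^6+10^6a_1^6\,\mathbf 1(a_2>0).\tag{1}$$
To check the last inequality when $a_2>0$, separate the cases $a_1\le a_2/9$ and $a_1>a_2/9$, and use $(10/9)^6<2$.

Condition on $G_1$, and let $V=\mathcal D[a_1^6\mathbf 1(a_2>0)]$. If $\mathcal D[\varphi_{G_1}]<16^{-j}$, then $V\le16^{-j}$. Otherwise, since $\mathbf 1(a_2>0)\le4f_{G_2}$,
$$V\le4\,\mathcal D[\varphi_{G_1}]\cdot\max_{h\in G_2}\mathsf{err}(h;\mathcal D_{\varphi_{G_1}}).$$
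In this case at least $c_0d/4$ probes succeed, except with probability $e^{-c_0/8}$. Given their number, the returned examples are i.i.d. from $\mathcal D_{\varphi_{G_1}}$, and all of $G_2$ is consistent with them. By Lemma 2.2, the expectation of the maximum is at most $10^{-6}/8$ when $c_0$ is large enough.

Thus $10^6\,\mathbb EV\le\varepsilon_j+\varepsilon_{j-1}/2$. Taking expectations in (1) gives
$$64\,\mathbb E\,\mathcal D[\varphi_G]\le3.5\,\varepsilon_{j-1}+\varepsilon_j=57\,\varepsilon_j.\qquad∎$$

*Proof of Theorem 3.2.* Let $J=J_0+J_1$. Algorithm 2 makes $2^{J-j}c_0d$ probes at level $j$, each using at most $2\cdot4^{j+J_0}$ examples. Put $c_1=9c_0$. Summing geometric series, we find that it uses at most $c_1d\,4^{J_1}16^{J_0}$ examples and that $\ln M\le c_1d(4^{J_1}-1)$.

If $k<c_1d$, the theorem is trivial. Otherwise choose the largest $J_1$ with
$$c_1d\,4^{J_1}\le k\quad\text{and}\quad c_1d(4^{J_1}-1)\le\tfrac14\ln n.$$
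Then choose the largest $J_0$ with $c_1d\,4^{J_1}16^{J_0}\le k$. Maximality gives $4^{J_1}=\Omega(\min\{k,d+\ln n\}/d)$ and $4^{J_1}16^{J_0}=\Omega(k/d)$. Hence $16^{-J}=O(\mathsf a(d,k,n))$. Also $M\le n^{1/4}$.

Let $\bar g(x)$ be the expected prediction of the majority of the *ideal* list $G=\mathsf{Learn}_J(\emptyset)$. By the simulation property, $Q_{\mathcal D}(x)=\bar g(x)/M$. The ideal majority errs only where $\varphi_G\ge4^{-6}$. Lemma 3.3 and Markov's inequality therefore give
$$\Pr[y\bar g(x)<1/2]\le4^7\varepsilon_J=O(\mathsf a(d,k,n)).$$
Outside this event, Lemma 2.3 applies with $\tau=n^{-1/4}/2$. Under the stated conditions on $n$, it bounds the remaining error by $2/k^2\le2\,\mathsf a(d,k,n)$. ∎

## 4 A Matching Lower Bound for Any Number of Teachers

**Theorem 4.1.** For every $d\ge3$ there is a class $\mathcal H$ of VC-dimension at most $d$ with the following property. For all $k\ge d$ and $n\ge1$, every $(n,k)$-voting scheme has error $\Omega(\mathsf a(d,k,n))$ on some realizable distribution. For $d=3$, we may take $\mathcal H$ to be the halfplanes.

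### 4.1 Classes that hide labels repeatedly

We need to add clusters of hard examples one after another while keeping the distribution realizable. The next definition isolates this property. All distributions in it have finite support.

**Definition 4.2 (Hiding tree).** An $(s,\eta)$-hiding tree of depth $L$ for $\mathcal H$ is a finite rooted tree with all leaves at depth $L$. Each node $w$ carries a distribution $\mu_w$ on $\mathcal X$ and a nonempty class $\mathcal H_w\subseteq\mathcal H$, contained in the class of its parent. Some example $z_\star$ is labeled correctly by the entire root class.

Each internal node $w$ also carries a random distribution $\mathcal C$ on $U$, called its *cluster*, with two properties.

1. **Hiding.** We have $\mathbb E\,\mathcal C_{\mathcal X}=\mu_w$. If we draw $\mathcal C$ and then $2s+1$ i.i.d. examples from it, their joint law is within total variation $\eta$ of $\mathcal N_w^{2s+1}$. Here $\mathcal N_w$ is $\mu_w$ with an independent uniform label.
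2. **Continuation.** The marginal $\mathcal C_{\mathcal X}$ is always a mixture of distributions $\mu_{w'}$, over children $w'$ of $w$. For each $w'$ in this mixture, $\mathcal C$ gives mass at least $1-\eta$ to the examples labeled correctly by all of $\mathcal H_{w'}$.

**Lemma 4.3.** Halfplanes have $(0,\eta)$-hiding trees of every depth, for every $\eta>0$. For each $s\ge0$, there is a class of VC-dimension at most $400(2s+1)$ that has $(s,\eta)$-hiding trees of every depth, for every $\eta>0$.

The constructions are in Appendix A.

### 4.2 A lower bound on mean votes

**Lemma 4.4.** There is an absolute constant $c>0$ such that, for all $k\ge s+1$ and $\tau\in(0,1]$, there are $L$ and $\eta>0$ with the following property. Take any $(s,\eta)$-hiding tree of depth $L$ and any function $v(S,x,\omega)\in[-1,1]$. Put $Q_{\mathcal D}(x,\omega)=\mathbb E_{S\sim\mathcal D^k}v(S,x,\omega)$. Then some $\mathcal D$ realizable by the root class satisfies
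$$\Pr_{(x,y)\sim\mathcal D,\ \omega}\big[yQ_{\mathcal D}(x,\omega)<\tau\big]\ge c\,(s+1)^2/k^2.$$

The bound does not depend on $\tau$, which is why adding teachers eventually stops helping. We use the following claim, whose proof comes after that of the lemma.

**Claim 4.5.** Let $R$ be a random real polynomial of degree at most $K$, with values in $[\tau^2,2]$ on $[0,1]$. Suppose $\mathbb E\ln(R(t)/R(0))\le2$ for every $t\in[0,1]$. Let $0<r'\le r\le1$, and draw $t$ uniformly from $[0,r']$, independently of $R$. Then
$$\mathbb E\,\ln\frac{\max_{z\in\mathbb C,\,|z|\le r}|R(z)|}{R(t)}\le8+4\pi K\sqrt r.$$

*Proof of Lemma 4.4.* Fix $L>\ln(2/\tau^2)$, and set
$$r=\left(\frac{s+1}{200k}\right)^2,\qquad\theta=e^{-50},\qquad\alpha=\frac{\theta r}{200}.$$
We take $\eta$ sufficiently small in terms of $s,k,\tau$ only. Suppose, for a contradiction, that the probability in the lemma is below $\alpha$ for every $\mathcal D$ realizable by the root class.

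**Step 1: A nearly extremal distribution.** Call $(\mathcal D,w)$ a *state* if every hypothesis in $\mathcal H_w$ has error zero on $\mathcal D$. Its potential is
$$\Phi(\mathcal D,w)=\mathbb E_{x\sim\mu_w,\ \omega}\ln\big(Q_{\mathcal D}(x,\omega)^2+\tau^2\big)\in[\ln\tau^2,\ \ln2].$$
Start at the root with the point mass on $z_\star$. Whenever some state at a child of the current node has potential larger by more than 1, move to that state. By the choice of $L$, we stop at a state $(\mathcal D,w)$ with $w$ internal.

Draw the cluster $\mathcal C$ of $w$, an example $(x,y)\sim\mathcal C$, and $\omega$. Define
$$\mathcal D_t=(1-t)\mathcal D+t\,\mathcal C,\qquad P(t)=Q_{\mathcal D_t}(x,\omega),\qquad R=P^2+\tau^2.$$
Then $P$ is a random polynomial of degree at most $k$. Since $\mathbb E\,\mathcal C_{\mathcal X}=\mu_w$, we have $\mathbb E\ln R(0)=\Phi(\mathcal D,w)$.

Fix $\mathcal C$, $t\in[0,1]$ and a child $w'$ in the continuation mixture. Moving at most $\eta$ of the mass of $\mathcal D_t$ to $z_\star$ produces a state at $w'$. This changes $Q$ by at most $2k\eta$ pointwise, and the new state has potential at most $\Phi(\mathcal D,w)+1$. The function $q\mapsto\ln(q^2+\tau^2)$ is $(1/\tau)$-Lipschitz. Averaging over $w'$ and $\mathcal C$ gives
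$$\mathbb E\ln\big(R(t)/R(0)\big)\le1+2k\eta/\tau\le2.\tag{2}$$
The modified distribution is realizable, so our supposition also gives
$$t\cdot\Pr[yP(t)<\tau/2]\le\alpha+\eta\le2\alpha.\tag{3}$$

**Step 2: The low-order terms predict the label.** Now draw $t$ uniformly from $[0,\theta r]$. Applying (3) when $t\ge\theta r/10$ gives $\Pr[yP(t)<\tau/2]\le0.2$.

Let $Y\ge0$ be the logarithm in Claim 4.5, with $K=2k$ and $r'=\theta r$. By (2) the claim applies, and $\mathbb EY\le8+0.13(s+1)$. Hence $Y\le82(s+1)$ with probability at least $0.9$.

With probability at least $0.7$, therefore, both $yP(t)\ge\tau/2$ and $Y\le82(s+1)$. On this event $R(t)\le5P(t)^2$, and so
$$\max_{|z|\le r}|P(z)|^2\le2\max_{|z|\le r}|R(z)|\le10\,e^{82(s+1)}P(t)^2.$$
Let $P_s$ be the Taylor polynomial of $P$ of order $s$ at zero. Cauchy's estimates give
$$|P(t)-P_s(t)|\le2\theta^{s+1}\max_{|z|\le r}|P(z)|\le2\sqrt{10}\,e^{-9(s+1)}|P(t)|\le|P(t)|/2.$$
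We conclude that
$$\Pr[yP_s(t)\ge\tau/4]\ge0.7.\tag{4}$$

**Step 3: The low-order terms cannot predict the label.** For $Z\in U^j$, let $v_j(Z,x,\omega)$ be the mean of $v$ when $Z$ occupies $j$ random positions of the sample and the other positions are drawn from $\mathcal D$. With $A_j=\mathbb E_{Z\sim\mathcal C^j}v_j(Z,x,\omega)$, we have
$$P(t)=\sum_{j=0}^k\binom kjt^j(1-t)^{k-j}A_j.$$
Thus $P_s(t)$ is a linear combination of $A_0,\dots,A_s$, with coefficients bounded in terms of $k$.

Let $A_j^0=\mathbb E_{Z\sim\mathcal N_w^j}v_j(Z,x,\omega)$, which depends only on $(x,\omega)$. Drawing $Z,Z'$ independently from $\mathcal C^j$, we get for $j\le s$
$$\mathbb E(A_j-A_j^0)^2=\mathbb E\big[(v_j(Z,x,\omega)-A_j^0)(v_j(Z',x,\omega)-A_j^0)\big]\le8\eta.$$
Indeed, the product lies in $[-4,4]$ and involves at most $2s+1$ examples. Its mean is zero when these are i.i.d. from $\mathcal N_w$, so the hiding property gives the bound.

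Let $P_s^0$ be $P_s$ with each $A_j$ replaced by $A_j^0$. For small $\eta$, (4) implies $\Pr[yP_s^0(t)>0]\ge0.6$. But $P_s^0(t)$ depends only on $(x,\omega,t)$, so the hiding property bounds this probability by $1/2+\eta$. This is a contradiction. ∎

*Proof of Claim 4.5.* Every $z\in\mathbb C$ can be written as $z(\zeta)=-(1-\zeta)^2/(4\zeta)$ with $0<|\zeta|\le1$. This map sends the unit circle to $[0,1]$. Moreover $|z|\ge\sinh^2(\frac12\ln\frac1{|\zeta|})$, so $\ln\frac1{|\zeta|}\le2\sqrt{|z|}$.

The function $\zeta^KR(z(\zeta))/R(0)$ is a polynomial in $\zeta$. Its log-modulus in the disc is therefore at most the Poisson average of its log-modulus on the circle. Taking expectations gives
$$\mathbb E\ln|R(z)/R(0)|\le2+2K\sqrt{|z|}.$$

Write $R(z)=R(0)\prod_i(1-z/z_i)$. By Jensen's formula, $\mathbb E\sum_i\ln^+(\rho/|z_i|)\le2+2K\sqrt\rho$ for all $\rho>0$. We integrate this against the probability density $r/(r+\rho)^2$ on $(0,\infty)$. Under that density, $\ln^+(\rho/a)$ has mean $\ln(1+r/a)$ and $\sqrt\rho$ has mean $\pi\sqrt r/2$. Hence
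$$\Gamma\triangleq\sum_i\ln(1+r/|z_i|)\quad\text{satisfies}\quad\mathbb E\,\Gamma\le2+\pi K\sqrt r.$$
The product formula gives $\max_{|z|\le r}|R(z)|\le e^\Gamma R(0)$.

It remains to bound $R(t)$ from below. For $\lambda>0$,
$$\frac1\lambda\int_0^\lambda\ln^+\frac1{|1-u|}\,du\le2\min\{1,\lambda\}\le3\ln(1+\lambda),$$
because the integral is at most $\lambda^2$ when $\lambda\le1$ and is always at most 2. Apply this with $\lambda=r'/|z_i|$, using $|1-t/z_i|\ge\big|1-t/|z_i|\big|$. Summing over the zeros gives $\mathbb E_t\ln(R(0)/R(t))\le3\Gamma$. The expectation in the claim is thus at most $4\,\mathbb E\,\Gamma$. ∎

*Proof of Theorem 4.1.* If $d<400$, use halfplanes and $s=0$. Otherwise use the second class of Lemma 4.3, with the largest $s$ such that $400(2s+1)\le d$. In both cases $d/1200\le s+1\le d$.

Suppose a scheme has error at most $\alpha<1/2$ on all realizable distributions. Let $F(q)$ be the probability that it answers $+1$ when the votes are i.i.d. with mean $q$. By coupling, $F$ is nondecreasing and $(n/2)$-Lipschitz. There are realizable point masses with either label, so $F(q_0)=1/2$ for some $q_0$.

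If $y(Q_{\mathcal D}(x,\omega)-q_0)<1/(2n)$, the answer is wrong with probability at least $1/4$. Hence, for every realizable $\mathcal D$,
$$\Pr\Big[y\cdot\tfrac12\big(Q_{\mathcal D}(x,\omega)-q_0\big)<\tfrac1{4n}\Big]\le4\alpha.\tag{5}$$

Set $k'=\min\{k,\ d+\lceil\log_28n\rceil\}$, $\lambda=k'/(6k)$ and $\tau=1/(8n)$. Take a hiding tree with the parameters that Lemma 4.4 requires for $(s,k',\tau)$.

For $S\in U^{k'}$, define $v(S,x,\omega)$ as the expected output of the following experiment. Mark each of $k$ positions independently with probability $\lambda$. If more than $k'$ are marked, output 0. Otherwise fill the marked positions from $S$ and the rest with $z_\star$, train a teacher $h$, and output $(h(x)-q_0)/2$.

If $k'=k$, the first case never occurs. If $k'<k$, it has probability at most $(e/6)^{k'}\le\tau$. So the mean of $v$ under $\mathcal D^{k'}$ is within $\tau$ of $(Q_{\mathcal D'}-q_0)/2$, where $\mathcal D'=(1-\lambda)\delta_{z_\star}+\lambda\mathcal D$.

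If $\mathcal D$ is realizable by the root class, so is $\mathcal D'$. Applying (5) to $\mathcal D'$ shows that the probability in Lemma 4.4 is at most $4\alpha/\lambda$. Therefore
$$\alpha\ge\frac{c\,(s+1)^2}{24\,k\,k'}=\Omega(\mathsf a(d,k,n)).\qquad∎$$

**Remark 1.** The theorem concerns voting as in Definition 2.1. It does not cover aggregators that use more than the tally, or teachers retrained with earlier queries as public data. The universal algorithm of [NB20], for instance, uses earlier queries in this way.

## 5 Voting in the Agnostic PAC Setting

We first assume that an upper bound $\hat\gamma$ on the approximation error is known. Each teacher guesses a classifier and gives it a signed weight computed from validation examples.

**Theorem 5.1.** Let $\alpha\in(0,1/2]$ and $\hat\gamma\in[0,1]$. There is a base learner with $k=O(d\log^2(1/\alpha)/\sqrt\alpha)$ with the following property. For $n\ge e^{O(k)}m/\epsilon$, its noisy majority has error at most $\hat\gamma+4\alpha$ on every distribution with $\gamma\le\hat\gamma$.

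**Lemma 5.2.** There is a randomized procedure that uses $O(d\log(1/\alpha))$ examples and outputs a classifier $g$ with
$$\Pr[\mathsf{err}(g;\mathcal D)\le\gamma+\alpha]\ge p,\qquad\text{where }p=e^{-O(d\log^2(1/\alpha))}.$$

*Proof.* Take $\ell=\lceil\log_{3/2}(1/\alpha)\rceil$ groups of $s_0=\lceil C_{1/9}\,d\rceil$ points, and label them uniformly at random. Let $h_i\in\mathcal H$ be consistent with group $i$ if possible, and arbitrary otherwise. Output the majority $g$ of $h_1,\dots,h_\ell$.

Let $h^*\in\mathcal H$ be optimal, and put $w_i(x)=4^{|\{j<i\,:\,h_j(x)\ne h^*(x)\}|}$. The distribution $\mathcal D_i\propto w_i\mathcal D_{\mathcal X}$ has density at most $4^\ell$ relative to $\mathcal D_{\mathcal X}$. Call round $i$ good if $h_i$ and $h^*$ disagree on at most $1/9$ of $\mathcal D_i$.

If the points were drawn from $\mathcal D_i$ and labeled by $h^*$, the round would be good with probability at least $1/2$, by Lemma 2.2. By a change of measure, given the past it is good with probability at least $\frac12(2\cdot4^\ell)^{-s_0}$. All rounds are thus good with probability at least $e^{-O(d\ell^2)}$.

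In that case $\mathbb E_xw_{\ell+1}(x)\le(4/3)^\ell$, while $w_{\ell+1}(x)\ge2^\ell$ wherever $g(x)\ne h^*(x)$. So $g$ and $h^*$ disagree with probability at most $(2/3)^\ell\le\alpha$. ∎

*Proof of Theorem 5.1.* Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$, and put
$$\Pi(u)=\mathsf T_r(1+\hat\gamma+2\alpha-u)^2=\sum_{j=0}^{2r}\pi_ju^j.$$
Then $\Pi\ge0$, and $\Pi\le1$ on $[\hat\gamma+2\alpha,1]$. For $u\le\hat\gamma+\alpha$ we have $\Pi(u)\ge\frac14(1+\sqrt{2\alpha})^{2r}$. Choose $r=O(d\log^2(1/\alpha)/\sqrt\alpha)$ so that this is at least $3/(\alpha p)$. The coefficients of $\mathsf T_r$ have absolute sum at most $3^r$, so $\sum_j|\pi_j|\le M\triangleq144^r$.

A teacher draws $g$ as in Lemma 5.2 and takes $2r$ further examples. It computes
$$W=\sum_j\pi_j\,\mathbf 1(g\text{ errs on each of the first }j\text{ of them}).$$
Then $|W|\le M$ and $\mathbb E[W\mid g]=\Pi(\mathsf{err}(g;\mathcal D))$. By Lemma 5.2, $Z\triangleq\mathbb EW\ge3/\alpha$. The rest of the proof uses only $Z\ge1/\alpha$.

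Let $\nu$ be the law of $g$ reweighted by $\Pi(\mathsf{err}(g;\mathcal D))/Z$, and let $\bar g=\mathbb E_\nu g$. Classifiers with error above $\hat\gamma+2\alpha$ have $\nu$-mass at most $1/Z\le\alpha$. Hence
$$\mathbb E\big[(1-y\bar g(x))/2\big]\le\hat\gamma+3\alpha.$$

Let the shared string $\omega$ be uniform on $[-1,1]$. With probability $1/2$, the teacher outputs $g$ times a random sign of mean $W/M$. Otherwise it outputs a constant classifier whose value has mean $-\omega W/M$. The mean vote is
$$Q_{\mathcal D}(x,\omega)=\frac Z{2M}\,(\bar g(x)-\omega).$$
For fixed $(x,y)$, we have $\Pr_\omega[y(\bar g(x)-\omega)<\alpha]\le(1-y\bar g(x)+\alpha)/2$. So $yQ_{\mathcal D}\ge1/(2M)$ except with probability $\hat\gamma+3.5\alpha$. For the stated $n$, Lemma 2.3 adds at most $\alpha/2$. ∎

**Unknown approximation error:** Consider the grid of values $\hat\gamma\in\{\min(i\alpha,1):i\ge1\}$. A separate group of $e^{O(k)}/\epsilon$ teachers computes $W$ for each grid value. By Hoeffding's inequality and the Laplace mechanism, we can $\epsilon$-privately estimate every $Z$ to within $1/\alpha$, except with probability $\alpha$.

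Choose the least grid value whose estimate is at least $2/\alpha$. It satisfies $Z\ge1/\alpha$ and $\hat\gamma\le\gamma+\alpha$. The proof above then gives error at most $\gamma+6\alpha$, and no examples are pooled.

With fewer teachers, voting does not improve on the worst-case rate of a single agnostic learner.

**Theorem 5.3.** Let $k\ge d\ge16$ and $n\le2^{d/4}$. For the class of parities on $\mathbb F_2^d$, every $(n,k)$-voting scheme has error at least $\gamma+\frac14\sqrt{d/(6k)}$ on some distribution, even if $\gamma$ is known.

*Proof.* Let $\beta=\sqrt{d/(6k)}$. For each parity $\chi_w$, let $\mathcal D_w$ have uniform $x$ and $\mathbb E[y\mid x]=\beta\chi_w(x)$. Each of these has $\gamma=(1-\beta)/2$.

Let $\mathcal N$ be uniform on $U$. The density of $\mathcal D_w^k$ relative to $\mathcal N^k$ is $L_w=\prod_i(1+\beta y_i\chi_w(x_i))$. The functions $L_w-1$ are orthogonal, with squared norms at most $e^{\beta^2k}\le2^{d/4}$. Bessel's inequality gives, for every $(x,\omega)$,
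$$\sum_w(Q_{\mathcal D_w}-Q_{\mathcal N})^2\le2^{d/4},\qquad\text{so}\qquad\mathbb E_w|Q_{\mathcal D_w}-Q_{\mathcal N}|\le2^{-3d/8}.$$

The mean answer is an $n$-Lipschitz function of the mean vote, and $\mathbb E_w\chi_w(x)=0$ for $x\ne0$. On average over $w$, the answer therefore has correlation at most $2^{-d}+n2^{-3d/8}\le1/2$ with $\chi_w$. For some $w$, the error is at least $(1-\beta/2)/2=\gamma+\beta/4$. ∎

**Near-optimality of the teacher size:** Theorem 4.1 applies to the case $\gamma=0$, so the size in Theorem 5.1 is optimal up to a factor $\log^2(1/\alpha)$. We do not know whether this factor is needed, and we have not determined the agnostic rate for intermediate $n$.

## A Proof of Lemma 4.3

### A.1 Halfplanes

Consider words of a fixed length over the alphabet $[q]\times\{\pm1\}$, and call the second entry of a letter its *color*. We assign to each word $u$ a point $p_u$ and a non-vertical line $\ell_u$, with distinct words receiving distinct points, so that the following holds.

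> If $u$ and $u'$ first differ in letters of the same color $y$, then $p_{u'}$ lies strictly above $\ell_u$ when $y=+1$, and strictly below it when $y=-1$.

We use induction on the length, starting from any point and line. For each first letter $(a,y)$, copy the configuration for shorter words by the affine map
$$(\xi_1,\xi_2)\mapsto\big(a+\delta\xi_1,\ \ ya^2+2ya\delta\xi_1+\delta^2\xi_2\big).$$
This map preserves the relations "above" and "below". As $\delta\to0$, the copied points tend to $(a,ya^2)$, and the copied lines tend to the tangent of the parabola $\xi_2=y\xi_1^2$ at that point. The point $(a',ya'^2)$ has signed height $y(a'-a)^2$ over this tangent. So a small enough $\delta>0$ works.

Now use words of length $qL$. The nodes at depth $j$ are the words $w$ of length $qj$. Let $\mu_w$ be uniform on the points whose words extend $w$. Let $\mathcal H_w$ consist of the upper halfplanes of the lines of these words. Let $z_\star$ be a positive example above all the lines.

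To draw the cluster at $w$, choose a uniform $i\in\{0,\dots,q-1\}$, a uniform word $u$ of length $i$, and a uniform sign $y$. The cluster is uniform on the points whose words begin with $wu$ followed by a letter of color $y$. All of them are labeled $y$.

*Hiding.* One example consists of $x\sim\mu_w$ together with its color at a uniformly random one of the next $q$ positions. The average of $q$ independent signs has mean absolute value at most $1/\sqrt q$. So the example is within total variation $1/\sqrt q$ of $\mathcal N_w$.

*Continuation.* The marginal is a mixture of $\mu_{w'}$ over the children $w'$ that begin with $wu(a,y)$ for some $a$. All of $\mathcal H_{w'}$ is correct on the cluster points whose letter after $wu$ is not $(a,y)$. These have mass $1-1/q$.

Taking $q\ge\eta^{-2}$ completes the construction.

### A.2 A class of VC-dimension $O(s+1)$

Let $q$ be an odd prime. A point is a pair $(a,z)\in\mathbb F_q\times\mathbb F_q^{4L}$, and we call $a$ its *head*. All polynomials below are over $\mathbb F_q$ and have degree at most $2s$.

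For a vector $\rho$ whose first nonzero entry is $\rho_i$, put
$$\psi(\rho)=\begin{cases}(-1)^{i+1}&\text{if }\rho_i=1,\\(-1)^i&\text{otherwise,}\end{cases}$$
and let $\psi(0)=+1$. A tuple $p=(p_1,\dots,p_{4L})$ of polynomials defines the hypothesis $h_p(a,z)=\psi(z-p(a))$. We call $z-p(a)$ the *residual*.

Our domain is the disjoint union of these domains over all $q$ and $L$, together with one extra point that carries $z_\star$. Each hypothesis is $+1$ outside its own part. A shattered set must therefore lie in a single part.

**The hiding tree.** The nodes at depth $j$ are the tuples $w$ of $\ell=4j$ polynomials. Let $\mathcal H_w$ consist of the $h_p$ with $p$ extending $w$. For any tuple $w$, let $\mu_w$ be uniform on the points with $z_i=w_i(a)$ for all $i\le|w|$.

To draw the cluster at $w$, choose independent uniform polynomials $g_1,g_2$, and set
$$w_{+1}=(w,\ g_1+1),\qquad w_{-1}=(w,\ g_1,\ g_2).$$
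The cluster draws a uniform label $y$ and then $x\sim\mu_{w_y}$.

*Hiding.* The values of $g_1$ and $g_2$ at $2s+1$ distinct heads are independent and uniform. Conditioned on the labels and on distinct heads, the examples therefore have the same law as under $\mathcal N_w$. So the total variation distance is at most $(2s+1)^2/q$, and it is zero for a single example.

*Continuation.* The marginal is a mixture of $\mu_{w'}$ over the children $w'$ that extend $w_{+1}$ or $w_{-1}$. For any $p$ extending $w'$, the table gives the first entry of the residual that is not forced to vanish.

| | $x\sim\mu_{w_{+1}}$ | $x\sim\mu_{w_{-1}}$ |
|---|---|---|
| $w'$ extends $w_{+1}$ | position $\ell+2$, uniform | position $\ell+1$, value $-1$ |
| $w'$ extends $w_{-1}$ | position $\ell+1$, value $1$ | position $\ell+3$, uniform |

These entries depend on $p$ only through $w'$. Since $\ell$ is even, $h_p$ is $+1$ in the first column and $-1$ in the second, unless a uniform entry equals 0 or 1. This exception has probability at most $2/q$. A large enough $q$ therefore gives an $(s,\eta)$-hiding tree.

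**The VC-dimension.** Let $V$ be a set of $N=20r$ points in one part. Assume either that all heads are equal and $r=1$, or that all heads are distinct and $r=2s+1$. In both cases, the values of a polynomial at the heads of any $r$ points of $V$ can be prescribed freely, and they determine its values at all heads in $V$. We show that $V$ is not shattered.

Given $p$, let $i(x)$ be the position of the first nonzero entry of the residual at $x$, or $\infty$ if there is none. Let $A$ consist of $r$ points of $V$ with the largest values of $i(x)$, and let $i^*=\min_{x\in A}i(x)$.

Choose a tuple $\tilde p$, depending only on $A$, with zero residual on $A$. For $i<i^*$, the polynomials $p_i$ and $\tilde p_i$ agree at all heads in $V$. Let $\rho(x)$ be the residual of $x$ under $\tilde p$, and let $j(x)$ be its first nonzero position. For $x=(a,z)\in V\setminus A$, there are two cases.

- If $j(x)<i^*$, then $h_p(x)=\psi(\rho(x))$.
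- If $j(x)\ge i^*$, then $i(x)=i^*$. When $i^*=\infty$, the label is $+1$. Otherwise it is determined by the parity of $i^*$ and by whether
$$\rho(x)_{i^*}+(\tilde p_{i^*}-p_{i^*})(a)=1.\tag{6}$$

The labeling of $V$ is therefore determined by the following data.

1. The set $A$ and its labels. There are at most $(20e)^r2^r$ choices.
2. The comparisons of $i^*$ with all the $j(x)$, and whether $i^*$ is even, odd or infinite. There are at most $3(2N+1)$ choices. These fix $\rho(x)_{i^*}$ in (6), since it is either zero or the leading entry of $\rho(x)$.
3. The set of points in the second case that satisfy (6). If it has at least $r$ elements, any $r$ of them determine it. So there are at most $\sum_{i\le r}\binom Ni\le(20e)^r$ choices.

The number of labelings is at most $3(40r+1)(800e^2)^r\le(123\cdot5912)^r<2^{20r}$. Hence a shattered set has fewer than 20 points with any one head, and fewer than $20(2s+1)$ distinct heads. The VC-dimension is at most $400(2s+1)$. ∎
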